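\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of the communication lower bounds\\
for columnwise QR and LU factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sequential and parallel communication lower
bounds for dense QR factorization due to Demmel, Grigori, Hoemmen and
Langou. Consider an algorithm that factors a real $m$-by-$n$ matrix,
$m\ge n\ge2$, by smooth operations in exact arithmetic, and that is
\emph{columnwise}: it computes column $k$ of $R$ from the first $k$ columns
of the input only. On $P\ge1$ processors with $W$ words of local memory
each, some processor must move at least $D/(P\sqrt{8W})-W$ words, where
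$D=mn(n-1)/2-(n^3-n)/6$. We recover the original bandwidth and latency
bounds, with their constants, for the original classes of algorithms. The
proof rests on the chain rule. It counts no multiplications, does not invoke
the Loomis--Whitney inequality, and does not depend on how $Q$ is
represented. The same bound holds for columnwise LU factorization.
\end{abstract}

\section{Introduction}\label{S:intro}

The running time of a matrix factorization is often set by the data it
moves, either between fast and slow memory or between processors. This cost
has two parts: the number of words moved (bandwidth) and the number of
messages that carry them (latency). Lower bounds on both tell us when an
algorithm has nothing left to gain.

Demmel, Grigori, Hoemmen and Langou \cite{DGHL} gave such bounds for the QR
factorization of an $m$-by-$n$ matrix, and used them to show that their
Communication-Avoiding QR (CAQR) is optimal, up to polylogarithmic factors
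in the parallel case. Their main results are the two corollaries of
\cite[Section 5.2]{DGHL}, summarized in Table~\ref{tbl:bounds} in terms of
\begin{equation}\label{eq:F}
F=\frac{mn^2}{4}-\frac{n^2}{8}\Bigl(\frac n2+1\Bigr).
\end{equation}
The bounds concern algorithms that treat the columns separately, in a sense
recalled in Section~\ref{SS:columnwise}. This excludes Strassen-like
algorithms, which can communicate less \cite{fast}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l|l}
 & & Lower bound & CAQR\\ \hline
Sequential & \# words & $F/\sqrt{8W}-W$ & $O(mn^2/\sqrt W)$\\
 & \# messages & $F/\sqrt{8W^3}-1$ & $O(mn^2/W^{3/2})$\\ \hline
Parallel & \# words & $\sqrt{mn^3/(2^{11}P)}$ & $O(\sqrt{mn^3/P}\,\log P)$\\
 & \# messages & $\sqrt{nP/(2^{11}m)}$ & $O(\sqrt{nP/m}\,\log P)$
\end{tabular}
\caption{Lower bounds for columnwise QR with $m\ge n\ge2$, $P$ processors,
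and fast (or local) memory size $W$. The parallel lower bounds assume
$W=mn/P$ and $n\ge2^{11}m/P$. The CAQR costs assume $n\ge\sqrt W$ in the
sequential case and $O(mn/P)$ local memory in the parallel case.}
\label{tbl:bounds}
\end{table}

The proof in \cite{DGHL} has three parts. It locates a lattice of
multiplications inside the algorithm, separately for five ways of
representing $Q$. It bounds the number of lattice points handled in one
phase of the execution by the Loomis--Whitney inequality. Finally, an
algebraic argument bounds the number of multiplications from below. The
later proof of Ballard, Demmel, Holtz and Schwartz \cite{BDHS} also counts
multiplications. It needs a further argument, and an assumption on how zeros
are created, to control temporary values that never leave fast memory.

We look only at the words that enter and leave each phase. The derivative of
column $k$ of $R$ with respect to column $k$ of $A$ contains the first $k-1$
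columns of $Q$, so it has many independent parameters. By the chain rule it
is assembled from small Jacobians, one for each phase. One phase can supply
only $(2W)^{3/2}$ parameters to all the columns together, so there must be
many phases. This gives the following.
\begin{itemize}
\item We prove both main results of \cite{DGHL}, with their constants, from
two short lemmas. Householder, blocked Householder, Givens and tree-based
algorithms are covered by the same argument.
\item Temporary values and recomputation need no separate treatment, and the
operations may be arbitrary smooth functions.
\item For columnwise algorithms, $F$ improves to
\begin{equation}\label{eq:D}
D=\frac{mn(n-1)}{2}-\frac{n^3-n}{6},
\end{equation}
which is about $2F$ when $m\gg n\gg1$. The bounds with $D$ also hold for
columnwise LU.
\end{itemize}
We bypass the multiplication counts of \cite{DGHL} and do not reprove them.
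Nor do we treat that paper's separate bounds for tall and skinny matrices.

Section~\ref{S:model} describes the model. Section~\ref{S:QR} contains the
whole proof for QR, and Section~\ref{S:LU} extends it to LU.
Section~\ref{S:related} discusses earlier work and the origin of the ideas
used here, and Section~\ref{S:conclusions} lists open problems.

\section{Model of Computation}\label{S:model}

\subsection{Operations and communication}\label{SS:machine}

The input is a real $m$-by-$n$ matrix $A=[a_1,\dots,a_n]$, and arithmetic is
exact. We study the algorithm on a nonempty open set of full-rank inputs on
which it executes one fixed finite sequence of instructions. Each operation
is a twice continuously differentiable ($C^2$) function of its operands,
near the values they take. Examples are addition, subtraction,
multiplication, division by a nonzero number, and the square root of a
positive number.

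A bounded number of sign tests, such as those that choose a Householder
vector or a pivot, does no harm. Take the tests in order. Each tested
quantity is continuous, so it either vanishes on the whole current open set
or has a fixed nonzero sign on a smaller one.

A \emph{word} is an entry of $A$ or the value produced by one executed
operation. Thus overwriting a location or recomputing a value creates a new
word, while copying does not. We order the words so that each comes after
its operands. The \emph{results} are the words returned at the end.

There are $P\ge1$ processors, each with a local memory of $W$ words. An
operation needs its operands in the local memory of the processor performing
it, and leaves its value there. A processor \emph{moves} a word when the
word is copied into or out of its local memory, from or to slow memory or
another processor. A message holds at most $W$ words. The entries of $A$ may
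start anywhere and the results may end anywhere. The sequential case is
$P=1$.

\subsection{Columnwise algorithms}\label{SS:columnwise}

The \emph{level} of a word is the last column of $A$ used in computing it.
That is, the entries of $a_k$ have level $k$, and the value of an operation
has the largest level among its operands (level $0$ if there are none). We
consider algorithms that compute the factor $R$ of $A=QR$ and satisfy either
of two conditions.
\begin{itemize}
\item[(C)] Every $R_{ik}$ has level at most $k$. Such an algorithm is called
\emph{columnwise}.
\item[(H)] $n$ is even, and $R_{ik}$ has level at most $k$ whenever
$i\le n/2<k$.
\end{itemize}
Neither condition restricts the order in which the operations are scheduled.

These conditions cover the two classes in \cite{DGHL}. The columnwise
algorithms of \cite[Section 5.3]{DGHL} satisfy (C) by definition. The
algorithms of \cite[Section 5.2]{DGHL} compute a representation of the first
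$n/2$ columns of $Q$ from the left half of $A$, and apply it to each column
of the right half separately. They therefore satisfy (H). We do not need the
other properties assumed there.

The usual algorithms satisfy (C). In Householder QR, Givens QR, their
blocked and recursive forms, and CAQR, column $k$ is updated only from
itself and from transformations generated by columns $1,\dots,k$. By
induction, every word stored in column $k$ has level at most $k$. The same
holds for Gram--Schmidt.

\section{Lower Bounds for QR}\label{S:QR}

Fix a point $A_0$ of the open set; all functions below are considered near
$A_0$. For a differentiable vector- or matrix-valued function $f$ of $A$,
let $\rho(f)$ be the rank of the derivative of $A\mapsto f(A)$ at $A_0$. It
counts the independent parameters in $f$. Clearly $\rho(f)$ is at most the
number of entries of $f$. By the chain rule,
\begin{equation}\label{eq:subadd}
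\rho(f)\le\rho(g_1)+\dots+\rho(g_S)
\quad\text{if $f$ is a differentiable function of $g_1,\dots,g_S$.}
\end{equation}

\subsection{A lower bound from the chain rule}\label{SS:chain}

To see the idea, suppose that during some stretch of time a processor takes
$\mu$ numbers derived from column $k$ and maps them linearly to $\nu$
numbers. However many operations it spends, it has only applied a
$\nu$-by-$\mu$ matrix, which has $\mu\nu$ entries. Moreover, this matrix is
determined by the few words the processor could see. The next lemma turns
these two observations into a bound, using Jacobians so that linearity is
not needed.

\begin{lemma}\label{lem:chain}
Consider any algorithm in the model of Section~\ref{SS:machine}. For
$k=1,\dots,n$, let $r_k$ be a possibly empty vector of results of level at
most $k$, and let $G_k=\partial r_k/\partial a_k$ be its Jacobian with
respect to column $k$. Then some processor moves at least
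\[
\frac{1}{P\sqrt{8W}}\sum_{k=1}^n\rho(G_k)\;-\;W
\]
words.
\end{lemma}

\begin{proof}
Let $V$ be the largest number of words moved by one processor. Cut the
instructions of each processor into \emph{phases}, ending a phase after
every $W$-th word moved. There are $S\le P(V/W+1)$ phases in all.

An \emph{input} of a phase is an operand that the phase uses but does not
compute. It was in local memory at the start of the phase or was moved in,
so there are at most $2W$ inputs. An \emph{output} is a word that the phase
computes and that is a result or is used by another phase. It was moved out
or is in local memory at the end of the phase, so there are at most $2W$
outputs. Composing the operations of the phase writes each output $y$ as a
$C^2$ function of the inputs. This function involves only inputs that
precede $y$ and whose level is at most that of $y$.

Let phase $s$ have $\mu_{sk}$ inputs and $\nu_{sk}$ outputs of level exactly
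$k$. Let $J_{sk}$ be the $\nu_{sk}$-by-$\mu_{sk}$ matrix of partial
derivatives $\partial y/\partial x$ of these outputs $y$ with respect to
these inputs $x$.

\smallskip
\emph{Each phase supplies few parameters.} The matrix $J_{sk}$ has
$\mu_{sk}\nu_{sk}$ entries, and it is a differentiable function of the at
most $2W$ inputs of the phase. Hence
\[
\rho(J_{sk})\le\min(\mu_{sk}\nu_{sk},\,2W)
\le\sqrt{2W\mu_{sk}\nu_{sk}}
\le\sqrt{2W}\;\frac{\mu_{sk}+\nu_{sk}}{2}.
\]
Each word has only one level, so $\sum_k(\mu_{sk}+\nu_{sk})\le4W$ and
\begin{equation}\label{eq:phase}
\sum_{k=1}^n\rho(J_{sk})\le(2W)^{3/2}.
\end{equation}

\emph{The matrices $J_{1k},\dots,J_{Sk}$ determine $G_k$.} Write $\nabla$
for the gradient with respect to $a_k$. A word of level less than $k$ has
gradient zero, and an entry of $a_k$ has a constant gradient. For an output
$y$ of level $k$ of phase $s$, the chain rule gives
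\[
\nabla y=\sum_x J_{sk}(y,x)\,\nabla x ,
\]
where $x$ runs over the inputs of level $k$ of phase $s$ that precede $y$.
Each such $x$ is an entry of $a_k$ or an output of some phase. By induction
on the order of the words, each entry of $\nabla y$ is a fixed polynomial in
the entries of $J_{1k},\dots,J_{Sk}$. Every result is an entry of $A$ or an
output, so the same is true of each entry of $G_k$. By \eqref{eq:subadd},
\begin{equation}\label{eq:column}
\rho(G_k)\le\sum_{s=1}^S\rho(J_{sk}).
\end{equation}

Summing \eqref{eq:column} over $k$ and using \eqref{eq:phase}, we get
\[
\sum_{k=1}^n\rho(G_k)\le S\,(2W)^{3/2}\le P\sqrt{8W}\,(V+W).\qedhere
\]
\end{proof}

\subsection{Sequential and parallel QR}\label{SS:QR}

The diagonal entries of $R$ are continuous and nonzero, so their signs are
constant near $A_0$. With these signs fixed, the factorization $A=QR$ is
unique and smooth, by the Gram--Schmidt formulas. Let $Q_j$ denote the first
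$j$ columns of $Q$; it is a mathematical object that the algorithm need not
form. Let
\[
d_j=mj-\frac{j(j+1)}2
\]
be the number of subdiagonal entries of an $m$-by-$j$ matrix.

\begin{lemma}\label{lem:QR}
If $j<k$ and $r_k=R(1\!:\!j,\,k)$, then $\rho(G_k)\ge d_j$.
\end{lemma}

\begin{proof}
We have $r_k=Q_j^Ta_k$, and $Q_j$ depends only on $a_1,\dots,a_j$. Hence
$G_k=Q_j^T$. Complete the $Q$ factor of $A_0$ to an $m$-by-$m$ orthogonal
matrix $Z$, and let $K$ be skew-symmetric. Along the curve
$A(t)=Ze^{tK}Z^TA_0$ the factor $R$ is constant, and $Q_j$ consists of the
first $j$ columns of $Ze^{tK}$. Its derivative at $t=0$ is
$Z\cdot K(:,\,1\!:\!j)$. The $d_j$ subdiagonal entries of $K(:,\,1\!:\!j)$
are arbitrary, so these derivatives span a space of dimension $d_j$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge n\ge2$, and consider a QR algorithm in the model of
Section~\ref{SS:machine} that satisfies \textup{(C)} or \textup{(H)}. Then
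for some processor
\begin{equation}\label{eq:main}
\#\text{ words moved}\ge\frac{F}{P\sqrt{8W}}-W,
\qquad
\#\text{ messages}\ge\frac{F}{P\sqrt{8W^3}}-1 .
\end{equation}
Under \textup{(C)}, these bounds hold with $F$ replaced by $D$, and $D\ge F$.
\end{theorem}

\begin{proof}
Under (H), take $r_k=R(1\!:\!n/2,\,k)$ for $k>n/2$, and leave the other
$r_k$ empty. Lemma~\ref{lem:QR} gives
$\sum_k\rho(G_k)\ge\frac n2\,d_{n/2}=F$. Under (C), take
$r_k=R(1\!:\!k-1,\,k)$ for all $k$. This gives
$\sum_k\rho(G_k)\ge d_1+\dots+d_{n-1}=D$, and
\[
D-F=\frac{n(n-2)(12m-5n-4)}{48}\ge0 .
\]
Lemma~\ref{lem:chain} now bounds the number of words. Dividing by the
largest message size $W$ bounds the number of messages.
\end{proof}

It remains to put these bounds in the form given in \cite{DGHL}. Since
$m\ge n\ge2$,
\begin{equation}\label{eq:Fbounds}
F-\frac{3n^2(m-\frac43)}{16}=\frac{n^2(m-n+2)}{16}\ge0,
\qquad
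F-\frac{mn^2}{8}=\frac{n^2(2m-n-2)}{16}\ge0 .
\end{equation}
So \eqref{eq:main} also holds with $3n^2(m-\frac43)/16$ in place of $F$, for
every $P$. Setting $P=1$ gives the sequential result.

\begin{corollary}\label{cor:seq}
Under the hypotheses of Theorem~\ref{thm:main}, a single processor with $W$
words of fast memory has
\begin{align*}
\#\text{ words moved}&\ge\frac{F}{\sqrt{8W}}-W
 \ge\frac{3n^2(m-\frac43)}{16\sqrt{8W}}-W,\\
\#\text{ messages}&\ge\frac{F}{\sqrt{8W^3}}-1
 \ge\frac{3n^2(m-\frac43)}{16\sqrt{8W^3}}-1 .
\end{align*}
\end{corollary}

The parallel result consists of \eqref{eq:main} and the following special
case.

\begin{corollary}\label{cor:par}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $W=mn/P$ and
$n\ge2^{11}m/P$. Then for some processor
\[
\#\text{ words moved}\ge\sqrt{\frac{mn^3}{2^{11}P}},
\qquad
\#\text{ messages}\ge\sqrt{\frac{nP}{2^{11}m}} .
\]
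For $m=n$ and $P\ge2^{11}$, these bounds are $n^2/(2^{11/2}P^{1/2})$ and
$\sqrt{P/2^{11}}$.
\end{corollary}

\begin{proof}
Let $X=\sqrt{mn^3/(2^{11}P)}$. Then $X/W=\sqrt{nP/(2^{11}m)}\ge1$, and
$F\ge mn^2/8$ gives $F/(P\sqrt{8W})\ge2X$. By \eqref{eq:main}, some
processor moves at least $2X-W\ge X$ words. This takes at least $X/W$
messages.
\end{proof}

\subsection{Comparison with CAQR}\label{SS:CAQR}

For completeness we recall why CAQR \cite{DGHL} has the costs in
Table~\ref{tbl:bounds}; nothing above depends on this. Store $A$ in
contiguous $b$-by-$b$ tiles, and assume that the dimensions divide evenly.

In the sequential case take $b=\Theta(\sqrt W)$ with $b\le n$. Each diagonal
tile is triangularized, and each tile below it is eliminated by a QR
factorization of a stack of two tiles. Each of these transformations is
applied to at most two tiles in every later tile column. There are
$O(mn^2/b^3)$ steps, each moving $O(1)$ tiles, for a total of
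$O(mn^2/W^{3/2})$ messages and $O(mn^2/\sqrt W)$ words. This matches
Corollary~\ref{cor:seq} once $mn^2/W^{3/2}$ exceeds a constant.

In the parallel case take $b=\sqrt{mn/P}\le n$, with one tile per processor.
Each of the $n/b=\sqrt{nP/m}$ tile columns is reduced along a binary tree.
This leaves at most two transformations in each tile row, which are
broadcast along that row. The later tile columns are then updated along the
same tree. Each of the three stages takes $O(\log P)$ rounds of messages of
$O(b^2)$ words. With $W$ a fixed multiple of $mn/P$, the total is within a
factor $O(\log P)$ of \eqref{eq:main} once $nP/m$ exceeds a constant.

\section{Lower Bounds for LU}\label{S:LU}

Lemma~\ref{lem:chain} is not specific to QR. Let $A=LU$, where
$L=[l_1,\dots,l_n]$ is $m$-by-$n$ and unit lower trapezoidal, and $U$ is
upper triangular and nonsingular. Row interchanges are the same throughout
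our open set, so we absorb them by renaming the rows. Call an LU algorithm
\emph{columnwise} if the entries in column $k$ of $L$ and $U$ have level at
most $k$. Conventional Gaussian elimination has this property, however it is
blocked or reordered.

\begin{corollary}\label{cor:LU}
Let $m\ge n\ge2$. A columnwise LU algorithm in the model of
Section~\ref{SS:machine} satisfies \eqref{eq:main} with $D$ in place of $F$.
\end{corollary}

\begin{proof}
Let $r_k$ be the $m$-vector $[\,U(1\!:\!k,\,k);\ L(k+1\!:\!m,\,k)\,]$. We
have $a_k=\sum_{i\le k}U_{ik}l_i$, and $l_1,\dots,l_{k-1}$ do not depend on
$a_k$. Differentiating with respect to $a_k$ gives
\[
I=[\,l_1,\dots,l_k,\ U_{kk}e_{k+1},\dots,U_{kk}e_m\,]\;G_k ,
\]
where $e_i$ is the $i$-th coordinate vector. So $[l_1,\dots,l_k]$ is part of
$G_k^{-1}$, and is a smooth function of $G_k$. Its $d_k$ subdiagonal entries
can be varied freely, by changing $L$ in $A=LU$ with $U$ fixed. By
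\eqref{eq:subadd}, $\rho(G_k)\ge d_k$. Hence $\sum_k\rho(G_k)\ge D$, and
Lemma~\ref{lem:chain} applies.
\end{proof}

\section{Related work}\label{S:related}

Cutting an execution into phases with few inputs and outputs is due to Hong
and Kung \cite{HK}. Irony, Toledo and Tiskin \cite{ITT} combined it with the
Loomis--Whitney inequality \cite{LW} and extended it to parallel matrix
multiplication. We use their phases unchanged. The estimate leading to
\eqref{eq:phase} is also familiar: it is the one in the usual slice-by-slice
proof of the three-dimensional Loomis--Whitney inequality. Here it is
applied to ranks instead of numbers of lattice points.

The closest work is \cite{DGHL} itself. The notion of a columnwise algorithm
comes from there. So does the observation that $Q_j$ needs $d_j$ parameters,
the dimension of a Stiefel manifold. In \cite{DGHL} this dimension bounds
the number of multiplications, which in turn bounds the communication. Our
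contribution is Lemma~\ref{lem:chain}, which passes from the dimension to
the communication directly.

Ballard, Demmel, Holtz and Schwartz \cite{BDHS} (see also the survey
\cite{Acta}) bound communication in terms of the number of multiplications
for much of linear algebra. They point out that the Loomis--Whitney
inequality alone does not suffice for orthogonal transformations. In an
update $A-Y(TY^TA)$, the factor in parentheses can be created and discarded
without any memory traffic. Charging a fictitious write for each such value
works when there are few of them, as with one reflection per column. For
algorithms with many reflections per column they use a ``forward progress''
assumption on the zeros created. In our proof these temporaries are neither
inputs nor outputs of a phase, so they never appear. On the other hand,
their results cover sparse matrices and two-sided reductions, and ours do
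not. Eyraud-Dubois, Iooss, Langou and Rastello \cite{hourglass} prove
stronger bounds for particular unblocked Householder and Gram--Schmidt
programs, without recomputation.

Ranks of derivatives were used to bound communication by Abelson
\cite{Abelson}, and Jacobians appear in the two-processor bounds of
\cite[Section 4]{DGHL}. Adding up parameter counts over disjoint blocks of
variables, here the columns, is in the spirit of the formula size bounds of
Nechiporuk \cite{Nech} and Kalorkoti \cite{Kal}. Solomonik, Demmel and
Hoefler \cite{SDH} derive communication bounds from a different kind of
rank, that of submatrices of the matrices encoding a bilinear algorithm. We
are not aware of an earlier use of the Jacobians of the phases to prove
these bounds for QR.

\section{Conclusions and Open Problems}\label{S:conclusions}

For columnwise algorithms, the sequential and parallel lower bounds for QR
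and LU follow from one count. The Jacobians of the output columns contain
about $mn^2/2-n^3/6$ parameters, and a phase supplies at most $(2W)^{3/2}$
of them.

Several questions remain. First, we have not tried to optimize the constant,
and the best one for columnwise QR is not determined here. Second,
reductions to Hessenberg, tridiagonal and bidiagonal form mix the columns,
so they would need a substitute for the level of a word. Third, the argument
treats a word as a real number and an operation as a smooth function. It
would be interesting to find a counting version for words of finite
precision.

\begin{thebibliography}{99}

\bibitem{Abelson}
H.~Abelson, \emph{Lower bounds on information transfer in distributed
computations}, J. ACM, 27 (1980), pp.~384--392.

\bibitem{Acta}
G.~Ballard, E.~Carson, J.~Demmel, M.~Hoemmen, N.~Knight, and O.~Schwartz,
\emph{Communication lower bounds and optimal algorithms for numerical linear
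algebra}, Acta Numerica, 23 (2014), pp.~1--155.

\bibitem{BDHS}
G.~Ballard, J.~Demmel, O.~Holtz, and O.~Schwartz, \emph{Minimizing
communication in numerical linear algebra}, SIAM J. Matrix Anal. Appl., 32
(2011), pp.~866--901; arXiv:0905.2485.

\bibitem{fast}
G.~Ballard, J.~Demmel, O.~Holtz, and O.~Schwartz, \emph{Sequential
communication bounds for fast linear algebra}, Tech. Report
UCB/EECS-2012-36, University of California, Berkeley, 2012.

\bibitem{DGHL}
J.~Demmel, L.~Grigori, M.~Hoemmen, and J.~Langou,
\emph{Communication-optimal parallel and sequential QR and LU
factorizations}, arXiv:0808.2664, 2008.

\bibitem{hourglass}
L.~Eyraud-Dubois, G.~Iooss, J.~Langou, and F.~Rastello, \emph{Tightening I/O
lower bounds through the hourglass dependency pattern}, arXiv:2404.16443,
2024.

\bibitem{HK}
J.-W. Hong and H.~T. Kung, \emph{I/O complexity: The red-blue pebble game},
in Proc. 13th ACM Symposium on Theory of Computing, 1981, pp.~326--333.

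\bibitem{ITT}
D.~Irony, S.~Toledo, and A.~Tiskin, \emph{Communication lower bounds for
distributed-memory matrix multiplication}, J. Parallel Distrib. Comput., 64
(2004), pp.~1017--1026.

\bibitem{Kal}
K.~Kalorkoti, \emph{A lower bound for the formula size of rational
functions}, SIAM J. Comput., 14 (1985), pp.~678--687.

\bibitem{LW}
L.~H. Loomis and H.~Whitney, \emph{An inequality related to the
isoperimetric inequality}, Bull. Amer. Math. Soc., 55 (1949), pp.~961--962.

\bibitem{Nech}
E.~I. Nechiporuk, \emph{A Boolean function}, Soviet Math. Dokl., 7 (1966),
pp.~999--1000.

\bibitem{SDH}
E.~Solomonik, J.~Demmel, and T.~Hoefler, \emph{Communication lower bounds of
bilinear algorithms for symmetric tensor contractions}, arXiv:1707.04618,
2017.

\end{thebibliography}
\end{document}
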